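# State Evolution for Gaussian Matrices with Dependent Entries and Non-separable Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes the iterates of Approximate Message Passing (AMP) by a Gaussian process. Its proofs have mostly been developed one matrix ensemble at a time, using independence or symmetry. This article proves a single state evolution theorem for centered Gaussian matrices with an arbitrary covariance among their entries. The Onsager coefficient and the effective noise covariance become matrices. The error is controlled by $v^2$, the largest eigenvalue of the covariance of the entries. Suppose that the number of iterations is fixed, the denoisers are Lipschitz and possibly non-separable, and the expected matrix norm and the state evolution covariance are bounded. In the standard scaling, the iterates can then be coupled to a Gaussian process with mean-squared error $O(v)$ per coordinate. If that covariance is also bounded below, the error is $O(v^2)$, which is optimal. The theorem is applied to Orthogonal Time-Frequency Space (OTFS) sensing matrices formed by on-grid delay-Doppler shifts of at least $(\log n)^3$ Gaussian preambles of length $n$. For sign-equivariant denoisers, and channels with random signs and evenly spread energy, complex AMP follows the i.i.d. state evolution at any fixed undersampling ratio. This covers sparse group LASSO AMP with data-driven thresholds and Onsager term.

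**Index Terms.** Approximate Message Passing, State Evolution, Dependent Entries, Intrinsic Freeness, Non-separable Denoisers, OTFS.

## I. Introduction

Approximate Message Passing (AMP) solves high-dimensional inference problems by alternating matrix multiplications with denoising steps [2]. Its performance is predicted by *state evolution* (SE), which was first proved for independent Gaussian entries and separable denoisers [3], [4]. The theory now includes block variance profiles [5], non-separable functions [6], and systems of several matrices [7]. Kunde, Mirri, Chamberland, and Paolini [1] recently added complex matrices with non-separable denoisers.

The application behind [1] is preamble detection under Orthogonal Time-Frequency Space (OTFS) modulation [8], [9]. There the columns of the sensing matrix are delay-Doppler shifts of a smaller number of preambles, so every random variable is reused many times. The theory of [1] assumes independent and identically distributed (i.i.d.) entries, and it leaves OTFS and convolutional matrices open. Dependence is an obstacle even in the i.i.d. complex case. The real representation of a complex matrix contains each variable twice, and [1] builds an augmented system to avoid this.

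Both difficulties raise the same question: how much dependence among the entries of a Gaussian matrix can state evolution tolerate?

This article gives an answer in terms of one parameter,
$$v^2=\|\operatorname{Cov}(\operatorname{vec}W)\|_{\rm op}.$$
Bandeira, Boedihardjo, and van Handel [10] showed that small $v$ forces the spectrum of a Gaussian matrix to follow free probability, a phenomenon they call *intrinsic freeness*. Theorem 5 is a counterpart for nonlinear dynamics. For a fixed number of iterations, Lipschitz denoisers, and matrices of bounded expected norm, a matrix-valued SE holds whenever $v\to0$ and the SE covariance has a uniformly integrable spectrum. No independence, product structure, or invariance is assumed. Theorem 9 then treats OTFS matrices with Gaussian preambles and channels with random signs. Section V shows that neither $v\to0$ nor the condition on the SE covariance can simply be omitted.

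The closest earlier result is the coupling theorem of Reeves [11]. It treats non-separable Lipschitz functions for the Gaussian orthogonal ensemble (GOE) and extends to matrix-variate Gaussian laws with row and column covariances. We follow its outline of first constructing a Gaussian approximate solution and then using stability, but the construction is different. Variance profiles, and correlations between transposed entries, are treated for separable denoisers in [12]–[14]. Daniels et al. [15] handle multi-channel convolutions with separable priors through spatial coupling. Universality results cover entrywise nonlinearities on many structured matrices [16]–[18], and certain non-separable functions on matrices with independent entries [19]. Several of these works allow non-Gaussian matrices, which we do not.

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ is the operator norm. For a random vector or matrix, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The distance $\mathcal W_2(X,Y)$ is the infimum of $\|X-Y\|_{L^2}$ over couplings. The Bures distance $\mathcal B(\Sigma,\Gamma)$ is the $\mathcal W_2$ distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Gamma)$. For complex vectors, $\langle a,b\rangle=b^{\mathsf H}a$, and $\langle\eta'(r)\rangle$ is the average of the Wirtinger derivatives $\partial\eta_j/\partial r_j$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the number of iterations and on the constant $L\ge1$ in the assumptions.

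## II. Motivation and Formulation

Consider the linear inverse problem
$$y=Ax_0+w,\qquad A\in\mathbb C^{n\times N},\qquad \delta=n/N. \tag{1}$$
Starting from $x^0=0$ and $z^0=y$, complex AMP [1] computes
$$r^t=x^t+A^{\mathsf H}z^t,\qquad x^{t+1}=\eta^t(r^t),\qquad z^{t+1}=y-Ax^{t+1}+b_{t+1}z^t, \tag{2}$$
where $b_{t+1}$ is $\delta^{-1}\langle(\eta^t)'(r^t)\rangle$ or its SE prediction.

**Delay-Doppler System:** Let $s_1,\dots,s_G\sim\mathcal{CN}(0,I_n/n)$ be independent preambles. Let $U_1,\dots,U_S$ be unitary matrices with $\operatorname{tr}(U_a^{\mathsf H}U_b)=0$ for $a\ne b$. Set $N=GS$ and
$$A=\big[\,U_as_\gamma\,\big]_{\gamma\le G,\ a\le S}. \tag{3}$$
Any set of distinct cyclic delay-Doppler shifts $(Us)[j]=e^{2\pi\mathrm i\ell j/n}s[j-k]$ qualifies. So does its image under a unitary change of basis, such as the discrete Zak transform. Pure delays give random convolutional designs. The matrix (3) has $nN$ entries but contains only $nG$ independent variables.

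**General System:** Let $W_t\in\mathbb R^{d_t\times m_t}$, $1\le t\le T$, be jointly Gaussian matrices. They may be equal, transposes of one another, or correlated in any other way. Put
$$d=\sum_t d_t,\qquad m=\sum_t m_t,\qquad W=\operatorname{diag}(W_1,\dots,W_T).$$
A map $f=(f_1,\dots,f_T):\mathbb R^d\to\mathbb R^m$ is *causal* if $f_t(x)\in\mathbb R^{m_t}$ depends only on $x_1,\dots,x_{t-1}$. In particular, $f_1$ is constant. We study the iteration
$$x_t=W_tf_t(x)-\sum_{s<t}B_{ts}f_s(x),\qquad\text{that is,}\qquad x=(W-B)f(x), \tag{4}$$
where $B\in\mathbb R^{d\times m}$ is deterministic and strictly lower block triangular. Signals and noise that are independent of $W$ are absorbed into $f$ by conditioning.

**Remark 1.** The conditioning method [3], [4] inverts the Gram matrix of the linear constraints that past iterates place on $W$. For i.i.d. entries, this matrix is essentially described by finitely many inner products, which concentrate. For a general covariance it is a large random matrix. It may be singular and need not concentrate in operator norm. Our proof avoids bounding its inverse. We condition only on the *first* step, whose constraints are deterministic. What remains is a system of the same class with one step fewer, so the generality of the class makes an induction possible.

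## III. State Evolution for Dependent Gaussian Matrices

### A. Regularity Assumptions and State Evolution

**Assumption 2 (Regularity Conditions).**

- **(A1)** The entries of $W$ are centered and jointly Gaussian, and $\mathbb E\|W\|_{\rm op}^2\le L^2$.
- **(A2)** $\|\operatorname{Cov}(\operatorname{vec}W)\|_{\rm op}\le v^2$, where $0<v\le L$.
- **(A3)** The map $f$ is causal and $L$-Lipschitz.

Both conditions on $W$ can be checked block by block, at the cost of a factor depending on $T$. The norm bound is mild when $v$ is small. By [10, Cor. 2.2 and Lemma 2.5], a centered Gaussian matrix $X$ with at most $k\ge2$ rows and columns satisfies
$$(\mathbb E\|X\|_{\rm op}^2)^{1/2}\le C\Big(\|\mathbb EXX^{\mathsf H}\|_{\rm op}^{1/2}+\|\mathbb EX^{\mathsf H}X\|_{\rm op}^{1/2}+v(X)(\log k)^{3/2}\Big), \tag{5}$$
where $C$ is universal and $v(X)^2=\|\operatorname{Cov}(\operatorname{vec}X)\|_{\rm op}$.

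The law of $W$ enters the state evolution through a covariance map and an Onsager map,
$$\mathcal C(M)=\mathbb E[WMW^{\mathsf T}]\quad(M\in\mathbb R^{m\times m}),\qquad \mathcal O(J)=\mathbb E[WJW]\quad(J\in\mathbb R^{m\times d}).$$

**Definition 3 (State Evolution).** Define $\Sigma\in\mathbb R^{d\times d}$ and $Z\sim\mathcal N(0,\Sigma)$ by
$$\Sigma=\mathcal C\big(\mathbb E[f(Z)f(Z)^{\mathsf T}]\big). \tag{6}$$
This is a recursion, because the leading $t\times t$ blocks on the right involve only $Z_1,\dots,Z_{t-1}$. A *mean Jacobian* is a strictly lower block triangular matrix $J$ with
$$\|J\|_{\rm op}\le L,\qquad J\Sigma=\mathbb E[f(Z)Z^{\mathsf T}]. \tag{7}$$
The associated *Onsager matrix* is $B=\mathcal O(J)$, with blocks $B_{ts}=\mathbb E[W_tJ_{ts}W_s]$.

If $\Sigma$ is invertible, Stein's lemma gives $J=\mathbb E\nabla f(Z)$. In general, add $\kappa I$ to $\Sigma$ and take a limit point of $\mathbb E\nabla f$ as $\kappa\downarrow0$. A mean Jacobian therefore always exists.

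**Remark 4 (Examples).** For independent entries, $v^2$ is the largest variance. The real representation of an i.i.d. $\mathcal{CN}(0,1/n)$ matrix $A$ has $v^2=1/n$, so it can be used directly, without augmentation. The matrix $I_p\otimes A$, which describes $p$ feature vectors, has $v^2=p/n$. The matrix (3) has $v^2=S/n=1/(\delta G)$.

For $0<\varepsilon\le K$, define
$$\rho=\Big(\sum_{j=1}^d\operatorname{dist}\big(\lambda_j(\Sigma)^{1/2},[\varepsilon,K]\big)^2\Big)^{1/2},\qquad \mathcal E=\frac{vK}{\varepsilon}\big(K\sqrt d+\|f(0)\|\big), \tag{8}$$
where $\lambda_j(\Sigma)$ are the eigenvalues of $\Sigma$. The main result is the following.

**Theorem 5 (State Evolution under Arbitrary Dependence).** *Suppose Assumption 2 holds. Let $\Sigma$, $Z$, and $B$ be as in Definition 3, and let $x$ solve (4). For all $0<\varepsilon\le K$,*
$$\mathcal W_2(x,Z)\le C(T,L)\,(\rho+\mathcal E). \tag{9}$$
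*In particular, the following statements hold when $\|f(0)\|\le L\sqrt d$.*

1. *If $\Sigma\preceq L^2I$, then $d^{-1}\mathcal W_2^2(x,Z)\lesssim v$.*
2. *If $L^{-2}I\preceq\Sigma\preceq L^2I$, then $d^{-1}\mathcal W_2^2(x,Z)\lesssim v^2$.*
3. *Consider a sequence of systems with $T$ and $L$ fixed and $v\to0$. If*
$$\lim_{K\to\infty}\limsup\ \frac1d\sum_j\lambda_j(\Sigma)\mathbf 1\{\lambda_j(\Sigma)>K^2\}=0,$$
*then $d^{-1}\mathcal W_2^2(x,Z)\to0$.*

For the GOE, $v^2$ is of order $1/d$, and part 2 recovers the dimension-free order $\mathcal W_2=O(1)$ of [11]. In applications it is convenient to replace $\Sigma$ and $B$ by simpler matrices that satisfy Definition 3 only approximately. We prove the theorem in this stronger form.

**Proposition 6 (Approximate State Evolution).** *Suppose Assumption 2 holds. Let $\Sigma\succeq0$ be arbitrary, let $Z\sim\mathcal N(0,\Sigma)$, and let $J$ be a mean Jacobian in the sense of (7). Let $B$ be any strictly lower block triangular matrix with $\|B\|_{\rm op}\le L^3$, and put*
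$$\mathcal M=\mathcal B\Big(\Sigma,\ \mathcal C\big(\mathbb E[f(Z)f(Z)^{\mathsf T}]\big)\Big)+\big\|(B-\mathcal O(J))f(Z)\big\|_{L^4}. \tag{10}$$
*Then the solution of (4) satisfies $\mathcal W_2(x,Z)\lesssim\mathcal M+\rho+\mathcal E$ for all $0<\varepsilon\le K$.*

*Proof.* The full argument is in Appendix A; we outline it here. The first step of (4) reveals at most $d_1$ Gaussian coordinates of $W$. By (A2), the revealed part of $W$ has Frobenius norm of order at most $v\sqrt d$. Its effect on later steps is then, up to a small error, a linear Gaussian term plus its share of the Onsager correction.

The unrevealed part drives a system with $T-1$ steps, to which the induction hypothesis applies conditionally. The covariance and Onsager matrix of that system depend on the revealed coordinates. Two concentration lemmas, both based on (A2), remove this dependence. ∎

*Proof of Theorem 5.* Under Definition 3 we have $\mathcal M=0$, and $\|\mathcal O(J)\|_{\rm op}\le L^3$ by (14) below. This gives (9). For part 1, take $K=L$ and $\varepsilon=\sqrt v$, so that $\rho^2\le vd$. For part 2, take $K=L$ and $\varepsilon=1/L$, so that $\rho=0$. For part 3, pass to the limit along the sequence, and then let $\varepsilon\to0$ and $K\to\infty$. ∎

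### B. Extension to First-Order Methods

Algorithms without an Onsager term, such as proximal gradient descent, reduce to (4) by a standard change of variables (see [11] for a discussion).

**Corollary 7 (First-Order Methods).** *Suppose Assumption 2 holds. Let $h:\mathbb R^d\to\mathbb R^d$ be causal and $L$-Lipschitz, and let $u=Wf(u)+h(u)$. Given $B$, let $\Psi(z)$ be the solution of $\psi=z+Bf(\psi)+h(\psi)$. One can choose $B$ to be an Onsager matrix of $f\circ\Psi$. Then $\mathcal W_2(u,\Psi(Z))\lesssim\rho+\mathcal E$, where $Z$, $\rho$, and $\mathcal E$ are those of $f\circ\Psi$.*

*Proof.* Block $t$ of $f\circ\Psi$ involves only the block rows of $B$ with index below $t$. Hence $\Sigma$, $J$, and $B$ can be built one block row at a time. The norms of $J$ and $B$ and the Lipschitz constant of $\Psi$ are bounded in terms of $T$ and $L$. The vector $x=(W-B)f(u)$ satisfies $u=\Psi(x)$, so it solves (4) for $f\circ\Psi$. Apply Theorem 5 with a larger $L$. ∎

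## IV. OTFS Preamble Detection

We now return to (1)–(3). For a general channel, the effective noise is colored. We show that it is white, with the variance predicted for i.i.d. matrices, when the channel taps have random signs. Taps with independent uniform phases, as in [1], have this symmetry. Random signs play a similar role in [17].

**Assumption 8 (OTFS Model).**

- **(B1)** The matrix $A$ is given by (3), with $L^{-1}\le\delta\le L$ and $G\ge(\log n)^3$.
- **(B2)** The signal is $x_0=\theta\odot\bar x$, where $\theta$ has i.i.d. uniform $\pm1$ entries. The vector $\bar x$ is deterministic, and its groups $\bar x_\gamma\in\mathbb C^S$ satisfy $\sum_\gamma\|\bar x_\gamma\|^4\le LGS^2$.
- **(B3)** The noise is $w\sim\mathcal{CN}(0,\sigma_w^2I_n)$ with $0<\sigma_w\le L$, and $A$, $\theta$, $w$ are independent.
- **(B4)** Each $\eta^t:\mathbb C^N\to\mathbb C^N$ is $L$-Lipschitz and commutes with coordinate sign changes.

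The condition on $\bar x$ holds whenever the taps are bounded. The denoiser may couple all $N$ coordinates.

The i.i.d. state evolution [1] is the following recursion. Put $\bar e^{\,0}=-\bar x$ and
$$\bar e^{\,t+1}=\eta^t(\bar x+Z_\tau^t)-\bar x,\qquad \sigma_{ts}=\tfrac1n\mathbb E\langle\bar e^{\,t},\bar e^{\,s}\rangle,\qquad \tau_{ts}=\sigma_w^2+\sigma_{ts}. \tag{11}$$
Here $(Z_\tau^t)$ and $(Z_\sigma^t)$ are independent, centered, circularly symmetric Gaussian families with covariances $(\tau_{ts})\otimes I_N$ and $(\sigma_{ts})\otimes I_n$. Write $\tau_t^2=\tau_{tt}$.

**Theorem 9 (State Evolution for OTFS Matrices).** *Suppose Assumption 8 holds, and fix $t_*$. Run (2) with $b_{t+1}=\delta^{-1}\mathbb E\langle(\eta^t)'(\bar x+Z_\tau^t)\rangle$. There is a coupling in which $(Z_\tau^t,Z_\sigma^t)_{t\le t_*}$ is independent of $(x_0,w)$ and*
$$\frac1N\sum_{t=0}^{t_*}\mathbb E\Big[\|r^t-x_0-Z_\tau^t\|^2+\|z^t-w-Z_\sigma^t\|^2\Big]\le\frac{C(t_*,L)}{\sqrt G}. \tag{12}$$
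*If $(\sigma_{ts})_{t,s\le t_*}\succeq L^{-1}I$, the right side improves to $C(t_*,L)/G$.*

*Proof.* We apply Proposition 6 with the covariance of (11) and bound the mismatch (10) by second-moment computations. See Appendix B-A. ∎

The bound is uniform over the choice of shifts. The delay-Doppler window may contain on the order of $n/(\log n)^3$ shifts. In that case $A$ is built from only $O(n(\log n)^3)$ independent variables.

The sparse group LASSO (SGL) denoiser of [1], [8] first soft-thresholds each coordinate at level $\lambda_{\rm e}$. It then shrinks the norm of each group by $\lambda_{\rm g}$. This map is $1$-Lipschitz and satisfies (B4). In practice its thresholds and Onsager term are computed from the data, and the next result covers that implementation.

**Corollary 10 (SGL-AMP on OTFS Matrices).** *Suppose (B1)–(B3) hold and $n\to\infty$. Let $L$, $\sigma_w$, and $\alpha_{\rm e}>0$ be fixed, and let $\alpha_{\rm g}>0$ depend only on $S$. Run (2) with the SGL denoiser, thresholds $(\lambda_{\rm e},\lambda_{\rm g})=(\alpha_{\rm e},\alpha_{\rm g})\|z^t\|/\sqrt n$, and $b_{t+1}=\delta^{-1}\langle(\eta^t)'(r^t)\rangle$. For every fixed $t$,*
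$$\tfrac1N\|x^t-x_0\|^2-\delta(\tau_t^2-\sigma_w^2)\to0\quad\text{in probability},$$
*where $\tau_t$ is given by (11) with thresholds $(\alpha_{\rm e},\alpha_{\rm g})\tau_t$.*

*Proof.* See Appendix B-B. ∎

## V. Sharpness of the Results

This section tests the rate and the hypotheses on four explicit examples. In the first two, $T=2$ and $W_1=W_2$ is block diagonal with $\ell$ independent GOE blocks of size $k$. Each block $H$ has off-diagonal variance $1/k$ and diagonal variance $2/k$, so that
$$\mathbb E[HMH]=\big((\operatorname{tr}M)I+M^{\mathsf T}\big)/k.$$
Thus $d=2k\ell$ and $v^2=4/k$. By Gaussian concentration, (A1) holds with a universal $L$ when $\ell\le e^k$.

### A. The Rate $v^2$ Is Optimal

Take $f_1=\mathbf 1$ and $f_2(x)=x_1$. Within one block,
$$\Sigma_{11}=I+\mathbf 1\mathbf 1^{\mathsf T}/k,\qquad \Sigma_{22}=\big((k+1)I+\Sigma_{11}\big)/k,\qquad \Sigma_{12}=0,\qquad B_{21}=(1+1/k)I.$$
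Hence $I\preceq\Sigma\preceq4I$.

On each block, the function $Q(x)=\|x_1\|^2-(k+1)-\mathbf 1^{\mathsf T}x_2$ vanishes at the iterates. On the other hand, Jensen's inequality gives $\mathbb E|Q(Z)|\ge\mathbb E|\mathbf 1^{\mathsf T}Z_2|\ge\sqrt{2k/\pi}$. Under any coupling, the Cauchy–Schwarz inequality on that block gives
$$\mathbb E|Q(Z)-Q(x)|\le2\sqrt{k+1}\,\|Z_1-x_1\|_{L^2}+\sqrt k\,\|Z_2-x_2\|_{L^2}\le3\sqrt k\,\|Z-x\|_{L^2}.$$
Summing the squared distances over the blocks,
$$d^{-1}\mathcal W_2^2(x,Z)\ge\frac{2\ell}{9\pi d}=\frac{v^2}{36\pi}.$$
Part 2 of Theorem 5 is therefore sharp up to the constant, and the condition $v\to0$ cannot be omitted from part 3.

### B. A Condition on $\Sigma$ Is Needed

Take $\ell=k+1$, and let $f_1$ be $k$ times the first basis vector. Let $f_2$ copy coordinate $j$ of the first block of $x_1$ into the first coordinate of block $j+1$, with zeros elsewhere. Then $\|f(0)\|\le\sqrt d$ and $B=0$.

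For $j\ge2$, the norm of block $j+1$ of $x_2$, divided by $\sqrt k$, converges in law to $|\mathcal N(0,1)|$ as $k\to\infty$. The same quantity for $Z_2$ converges to $1$. Hence $\mathcal W_2^2(x,Z)\ge ck^2$ for some $c>0$. This is of order $d$, although $v\to0$. Here $\Sigma$ has $k$ eigenvalues of order $k$, so uniform integrability fails.

### C. The Number of Preambles Must Grow

In (3), let the $U_a$ be all $n$ cyclic delays and keep $G$ fixed. Take $\bar x=\mathbf 1$ and $\eta^0(r)=r$. Then $z^1=((1+G)I-AA^{\mathsf H})y$. The matrix $AA^{\mathsf H}$ is diagonal in the Fourier basis, with diagonal entries distributed as $\lambda\sim\mathrm{Gamma}(G,1)$. Thus
$$\tfrac1n\mathbb E\|z^1\|^2=\mathbb E\big[(\lambda+\sigma_w^2)(1+G-\lambda)^2\big]=(G+1)(G+\sigma_w^2).$$
Recursion (11) predicts $\tau_1^2=G^2+(G+1)\sigma_w^2$, which is smaller by $G$ for every $n$.

### D. Random Signs Are Needed for White Noise

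Let the $U_a$ be the cyclic delays by multiples of $n/S$, and take $x_0=\mathbf 1$ without random signs. Then $Ax_0$ is fixed by every $U_a$, so $A^{\mathsf H}Ax_0$ is constant on each group. The component of $r^0-x_0$ orthogonal to the group-constant vectors has mean energy at most $N\sigma_w^2$. Recursion (11) predicts $(N-G)(\sigma_w^2+1/\delta)$. The prediction therefore fails as $S\to\infty$, however large $G$ is.

## VI. Conclusion

This article established state evolution for Lipschitz non-separable AMP on Gaussian matrices with an arbitrary entry covariance. Over a fixed number of iterations, and with bounded matrix norm and SE covariance, the accuracy is governed by the intrinsic freeness parameter $v$. Under Assumption 8, the scalar recursion of [1] therefore describes AMP on delay-Doppler matrices with Gaussian preambles.

Several questions remain open. We do not know whether the rate $v^2$ holds when $\Sigma$ is nearly singular, or whether the bound on $\mathbb E\|W\|_{\rm op}^2$ can be weakened. The latter bound is the only reason for requiring $G\ge(\log n)^3$ instead of $G\to\infty$. Theorem 9 also does not cover off-grid shifts or the deterministic Zadoff–Chu preambles used in [8].

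## Appendix A. Detailed Proofs

We first collect elementary bounds and standard Gaussian facts. We then prove three lemmas, use them to construct a Gaussian approximate solution of (4), and deduce Proposition 6.

### A. Preliminaries

Write $W=W(g)=\sum_ig_iV_i$, where $g$ is a standard Gaussian vector and the $V_i$ are deterministic and block diagonal. Conditions (A1) and (A2) give
$$\sum_iV_iV_i^{\mathsf T}\preceq L^2I,\qquad\sum_iV_i^{\mathsf T}V_i\preceq L^2I,\qquad\|W(q)\|\le v\|q\|\ \text{ for all }q. \tag{13}$$
For $a\in\mathbb R^m$, let $F(a)$ be the matrix with columns $V_ia$. Then $F(a)q=W(q)a$ and $F(a)F(a)^{\mathsf T}=\mathcal C(aa^{\mathsf T})$. Moreover,
$$\|F(a)\|\le\min\{L,v\sqrt d\}\|a\|,\qquad\Big\|\sum_iV_iy_i\Big\|\le L\Big(\sum_i\|y_i\|^2\Big)^{1/2},\qquad\|\mathcal O(J)a\|\le L\|JF(a)\|. \tag{14}$$
The first bound holds because $\|F(a)\|^2=\mathbb E\|Wa\|^2$ and each coordinate of $Wa$ has variance at most $v^2\|a\|^2$. The second follows from (13), and the third is the second with $y_i=JV_ia$.

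Let $h$ be a locally Lipschitz function of a standard Gaussian vector $\omega$, with values in a Euclidean space. Pisier's inequality [20, Thm. 2.2], combined with the equivalence of Gaussian moments, gives
$$\|h-\mathbb Eh\|_{L^p}\le C_p\|\nabla h\|_{L^p},\qquad p\ge2, \tag{15}$$
where $\nabla h$ carries the Frobenius norm. Suppose $h$ is $\lambda$-Lipschitz and $\Lambda$ is a linear map with Hilbert–Schmidt norm $\|\Lambda\|_{\rm HS}$. Applying (15) to $\Lambda h$ and to $\|h\|$ gives
$$\|\Lambda(h-\mathbb Eh)\|_{L^p}\le C_p\lambda\|\Lambda\|_{\rm HS},\qquad\|h\|_{L^p}\le\|h\|_{L^2}+C_p\lambda. \tag{16}$$
The function $g\mapsto\|W(g)\|_{\rm op}$ is $L$-Lipschitz, so all its moments are bounded in terms of $L$. We also use Bessel's inequality, $\|\mathbb E[h\omega^{\mathsf T}]\|\le\|h\|_{L^2}$.

Two properties of the Bures distance are needed.

- **(P1)** If $R_0$ is square and $R_0R_0^{\mathsf T}=\Gamma$, there is a square $R$ with $RR^{\mathsf T}=\Sigma$ and $\|R-R_0\|=\mathcal B(\Sigma,\Gamma)$ [21].
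- **(P2)** For random matrices $X,Y$ of equal size, $\mathcal B(\mathbb EXX^{\mathsf T},\mathbb EYY^{\mathsf T})\le\|X-Y\|_{L^2}$. In particular, $\mathcal B(\Gamma,\Gamma+\Gamma_1)^2\le\operatorname{tr}\Gamma_1$ for $\Gamma_1\succeq0$.

To see (P2), take as a coupling the Gaussian pair with the same covariance as $(X\omega,Y\omega)$, where $\omega$ is independent of $(X,Y)$.

### B. Three Lemmas

In this subsection, $W$ satisfies (A1) and (A2), and $\phi$ is an $\mathbb R^m$-valued $\lambda$-Lipschitz function of a standard Gaussian vector $\omega=(\xi,\zeta)$.

**Lemma 11 (Concentration of the Covariance).** *Let $\Gamma(\xi)=\mathcal C(\mathbb E_\zeta[\phi\phi^{\mathsf T}])$. Then $\|\mathcal B(\Gamma(\xi),\mathbb E\Gamma)\|_{L^4}\lesssim\lambda v\sqrt d$.*

*Proof.* Let $Y=(\Gamma(\xi)+\kappa I)^{1/2}$ with $\kappa>0$, and let $\partial_l$ denote the derivative in $\xi_l$. Almost everywhere,
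$$Y\,\partial_lY+\partial_lY\,Y=E_l+E_l^{\mathsf T},\qquad E_l=\mathbb E_\zeta\big[F(\partial_l\phi)F(\phi)^{\mathsf T}\big].$$
In an eigenbasis of $Y$ with eigenvalues $y_a$, this implies
$$|(\partial_lY)_{ab}|\le|(E_l)_{ab}|/y_b+|(E_l)_{ba}|/y_a.$$
Hence $\|\partial_lY\|\le2\|E_lY^{-1}\|$. This step is a differential version of the Araki–Yamagami inequality [22].

Let $q_j$ be column $j$ of $F(\phi)^{\mathsf T}Y^{-1}$. Then $\mathbb E_\zeta\|q_j\|^2=(Y^{-1}\Gamma Y^{-1})_{jj}\le1$, and column $j$ of $E_lY^{-1}$ equals $\mathbb E_\zeta[W(q_j)\partial_l\phi]$. By Jensen's inequality and (13),
$$\sum_l\|E_lY^{-1}\|^2\le\sum_{j=1}^d\mathbb E_\zeta\|W(q_j)\nabla_\xi\phi\|^2\le d\,v^2\lambda^2.$$
Apply (15) and let $\kappa\downarrow0$. For $Y=\Gamma(\xi)^{1/2}$ we obtain $\|Y-\mathbb EY\|_{L^4}\lesssim\lambda v\sqrt d$. Since $\mathbb E\Gamma=(\mathbb EY)^2+\mathbb E[(Y-\mathbb EY)^2]$, property (P2) gives
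$$\mathcal B(\Gamma(\xi),\mathbb E\Gamma)\le\|Y-\mathbb EY\|+\|Y-\mathbb EY\|_{L^2}.\qquad∎$$

**Lemma 12 (Concentration of the Onsager Term).** *Let $\Delta(\omega)\in\mathbb R^{m\times d}$ have mean zero and be $\mu$-Lipschitz for the Frobenius norm. Then*
$$\|\mathcal O(\Delta)\phi\|_{L^4}\lesssim\mu v\big(\|\phi\|_{L^4}+\lambda\sqrt d\big).$$

*Proof.* Fix $a\in\mathbb R^m$ and consider the linear map $\Lambda_a:\Delta\mapsto\mathcal O(\Delta)a$. It sends the matrix unit $\mathbf e_j\mathbf e_k^{\mathsf T}$ to $W(F(a)^{\mathsf T}\mathbf e_k)\mathbf e_j$. Therefore
$$\|\Lambda_a\|_{\rm HS}^2=\sum_k\|W(F(a)^{\mathsf T}\mathbf e_k)\|^2\le v^2\|F(a)\|^2\le v^2L^2\|a\|^2.$$
The same computation for $W^{\mathsf T}$ shows that $\Delta\mapsto\mathcal O(\Delta)^{\mathsf T}c$ has Hilbert–Schmidt norm at most $vL\|c\|$ for $c\in\mathbb R^d$. Summing over a basis of $\mathbb R^d$ gives $\|\mathcal O\|_{\rm HS}\le vL\sqrt d$. By (16),
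$$\|\mathcal O(\Delta)^{\mathsf T}c\|_{L^2}\lesssim\mu v\|c\|,\qquad\|\mathcal O(\Delta)\|_{L^4}\lesssim\mu v\sqrt d.$$

Put $h=\mathcal O(\Delta)\phi$. For a unit vector $c$, the first bound gives $|c^{\mathsf T}\mathbb Eh|\lesssim\mu v\|\phi\|_{L^2}$, which controls $\|\mathbb Eh\|$. The product rule gives
$$\|\nabla h\|\le\mu\|\Lambda_\phi\|_{\rm HS}+\lambda\|\mathcal O(\Delta)\|.$$
The second bound and (15) now control $h-\mathbb Eh$. ∎

**Lemma 13 (Change of Jacobian).** *Let $\Delta\in\mathbb R^{m\times d}$ and $R\in\mathbb R^{d\times d}$ be deterministic, with $\|\Delta\|_{\rm op}\le2L$. Put $\Gamma=\mathcal C(\mathbb E\phi\phi^{\mathsf T})$. Then*
$$\|\mathcal O(\Delta)\phi\|_{L^4}\lesssim\|\Delta R\|+\mathcal B(RR^{\mathsf T},\Gamma)+\lambda v\sqrt d.$$

*Proof.* By (14), it suffices to bound $\Delta F(\phi)$, which is a $2L\lambda v\sqrt d$-Lipschitz function of $\omega$. Its $L^2$ norm is $(\operatorname{tr}\Delta\Gamma\Delta^{\mathsf T})^{1/2}$. By (P1), this is at most $\|\Delta R\|+2L\,\mathcal B(RR^{\mathsf T},\Gamma)$. Conclude with (16). ∎

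### C. A Gaussian Approximate Solution

**Proposition 14.** *Suppose Assumption 2 holds. Let $\varepsilon^2I\preceq\Sigma\preceq K^2I$ and $Z\sim\mathcal N(0,\Sigma)$. Put*
$$J=\mathbb E\nabla f(Z),\qquad\Gamma=\mathcal C\big(\mathbb E[f(Z)f(Z)^{\mathsf T}]\big),\qquad\beta=\mathcal B(\Sigma,\Gamma).$$
*There is a coupling of $W$ and $Z$ such that*
$$\|Z-(W-\mathcal O(J))f(Z)\|_{L^4}\lesssim\beta+\mathcal E.$$

*Proof.* We use induction on $T$. Note throughout that $vK\sqrt d\le\mathcal E$.

If $T=1$, then $f$ is constant, $J=0$, and $Wf\sim\mathcal N(0,\Gamma)$. By (P1), there is a jointly Gaussian coupling of $Wf$ and $Z$ with $\|Z-Wf\|_{L^4}\lesssim\beta$. Draw $W$ from its conditional law given $Wf$.

Now let $T\ge2$. For a vector, a prime denotes blocks $2,\dots,T$. Likewise, $J'$ is $J$ without its first block row and column.

*Step 1: Splitting the matrix.* The map $g\mapsto W_1f_1$ is linear with rank at most $d_1$. After appending zero matrices $V_i$ and rotating $g$, we may assume that it depends only on $\xi=(g_1,\dots,g_{d_1})$. Put $W^\circ=\sum_{i\le d_1}\xi_iV_i$, and let $W'$ consist of blocks $2,\dots,T$ of $W-W^\circ$.

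The matrix $W-W^\circ$ is independent of $\xi$, and its first block annihilates $f_1$. Both $W^\circ$ and $W'$ satisfy (A1), by Jensen's inequality, and (A2), by (13). Denote their associated maps by $F^\circ,\mathcal C^\circ,\mathcal O^\circ$ and $\mathcal C',\mathcal O'$. The first block row of $J$ is zero. Hence, for every $a$ whose first block is $f_1$,
$$\begin{gathered}Wa=W^\circ a+(0,W'a'),\qquad\mathcal O(J)a=\mathcal O^\circ(J)a+(0,\mathcal O'(J')a'),\\ \mathcal C(aa^{\mathsf T})=\mathcal C^\circ(aa^{\mathsf T})+\operatorname{diag}\big(0,\mathcal C'(a'a'^{\mathsf T})\big).\end{gathered} \tag{17}$$
Since $\|V_i\|\le v$, the linear map $a\mapsto F^\circ(a)$ satisfies
$$\|F^\circ\|_{\rm HS}^2=\sum_{i\le d_1}\|V_i\|^2\le v^2d. \tag{18}$$

*Step 2: Splitting the Gaussian vector.* Let $M_0=F^\circ(\mathbb Ef(Z))$. Since $f_1$ is constant, $\mathcal C^\circ(\operatorname{Cov}f(Z))=\operatorname{diag}(0,\Gamma_1)$ for some $\Gamma_1\succeq0$. By (16) and (18),
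$$\operatorname{tr}\Gamma_1=\|F^\circ(f(Z)-\mathbb Ef(Z))\|_{L^2}^2\lesssim\mathcal E^2.$$
By (17),
$$\Gamma=M_0M_0^{\mathsf T}+\operatorname{diag}(0,R_0^2),\qquad R_0=\Big(\mathcal C'\big(\mathbb E[f'(Z)f'(Z)^{\mathsf T}]\big)+\Gamma_1\Big)^{1/2}. \tag{19}$$
Apply (P1) to the square matrix $\big[M_0\ \big|\ \binom{0}{R_0}\big]$. We obtain a matrix $P=\big[M\ \big|\ \binom{E}{R_1}\big]$ at distance $\beta$ from it, with $PP^{\mathsf T}=\Sigma$.

The singular values of $P$ lie in $[\varepsilon,K]$. The same is therefore true of its column blocks $M$ and $\binom{E}{R_1}$. Singular values are $1$-Lipschitz from the Frobenius norm to $\ell_2$ (Mirsky's inequality), and $\|E\|\le\beta$. Clipping the singular values of $R_1$ to $[\varepsilon,K]$ thus gives a matrix $R$ with $\|R-R_1\|\le\beta$. With $\widetilde P=\big[M\ \big|\ \binom{0}{R}\big]$,
$$\|\widetilde P-P\|\le2\beta,\qquad\|M-M_0\|\le\beta,\qquad\|R-R_0\|\le2\beta,\qquad\|\widetilde P\|_{\rm op}\le2K. \tag{20}$$

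Let $\zeta\in\mathbb R^{d-d_1}$ be standard Gaussian and independent of $\xi$. Its joint law with $W'$ will be chosen in Step 4. Set
$$\omega=(\xi,\zeta),\qquad Z=P\omega,\qquad\widetilde Z=\widetilde P\omega=M\xi+(0,R\zeta),\qquad\phi=f(\widetilde Z).$$
Then $\phi$ is $2LK$-Lipschitz in $\omega$, and $\|\phi\|_{L^4}\lesssim\|f(0)\|+K\sqrt d$. Stein's lemma gives $\mathbb E[f(Z)\omega^{\mathsf T}]=JP$. By (20) and Bessel's inequality,
$$\|\widetilde Z-Z\|_{L^8}+\|\phi-f(Z)\|_{L^8}+\big\|\mathbb E[\phi\omega^{\mathsf T}]-J\widetilde P\big\|\lesssim\beta. \tag{21}$$

*Step 3: The revealed part.* We show that
$$\|M\xi-(W^\circ-\mathcal O^\circ(J))\phi\|_{L^4}\lesssim\beta+\mathcal E. \tag{22}$$
By (14), (20), and (21), we have $\|F^\circ(\mathbb E\phi)-M\|\lesssim\beta$. By (16) and (18), we have $\|F^\circ(\phi-\mathbb E\phi)\|_{L^4}\lesssim\mathcal E$. Write
$$W^\circ\phi=F^\circ(\mathbb E\phi)\,\xi+h,\qquad h=W^\circ(\phi-\mathbb E\phi).$$
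The first term is within $O(\beta)$ of $M\xi$ in $L^4$. For the second, $\|W^\circ\|\le v\|\xi\|$ gives
$$\|\nabla h\|\le\|F^\circ(\phi-\mathbb E\phi)\|+2LKv\|\xi\|.$$
Thus $\|h-\mathbb Eh\|_{L^4}\lesssim\mathcal E$ by (15). Finally, $\mathbb Eh=\sum_{i\le d_1}V_i\,\mathbb E[\xi_i\phi]$, so (14) and (21) give
$$\|\mathbb Eh-\mathcal O^\circ(J)\phi\|\le L\big\|\mathbb E[\phi\xi^{\mathsf T}]-JF^\circ(\phi)\big\|\lesssim\beta+\|M-F^\circ(\phi)\|.$$
The last term has $L^4$ norm $O(\beta+\mathcal E)$, which proves (22).

*Step 4: The unrevealed part.* Fix $\xi$. The map $f^\xi(z')=f'(M\xi+(0,z'))$ is causal and $L$-Lipschitz, and it has $T-1$ blocks. It satisfies $\phi'=f^\xi(R\zeta)$ and $\|f^\xi(0)\|\le\|f(0)\|+LK\|\xi\|$. Define
$$J(\xi)=\mathbb E_\zeta\nabla f^\xi(R\zeta)=\mathbb E_\zeta[\phi'\zeta^{\mathsf T}]R^{-1},\qquad\Gamma'(\xi)=\mathcal C'\big(\mathbb E_\zeta[\phi'\phi'^{\mathsf T}]\big).$$
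Pass from $RR^{\mathsf T}$ to $R_0^2$, remove $\Gamma_1$ in (19), and replace $f'(Z)$ by $\phi'$. Property (P2) and (14) bound the three changes and give
$$\mathcal B(RR^{\mathsf T},\mathbb E\Gamma')\le\|R-R_0\|+(\operatorname{tr}\Gamma_1)^{1/2}+L\|f(Z)-\phi\|_{L^2}\lesssim\beta+\mathcal E. \tag{23}$$
Lemma 11 then yields $\|\mathcal B(RR^{\mathsf T},\Gamma'(\xi))\|_{L^4}\lesssim\beta+\mathcal E$.

The spectrum of $RR^{\mathsf T}$ lies in $[\varepsilon^2,K^2]$, so the induction hypothesis applies to $(W',f^\xi,RR^{\mathsf T})$. For each $\xi$, it gives a coupling of $W'$ and $\zeta$ under which $R\zeta-(W'-\mathcal O'(J(\xi)))\phi'$ has conditional $L^4$ norm at most a constant times
$$\mathcal B(RR^{\mathsf T},\Gamma'(\xi))+\mathcal E+vK^2\|\xi\|/\varepsilon.$$
The fourth power of the norm of this residual is a continuous cost in $(W',\xi,\zeta)$. An optimal coupling can therefore be chosen measurably in $\xi$ [23, Cor. 5.22].

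The marginals of this coupling do not depend on $\xi$. Hence each of $W'$ and $\zeta$ is independent of $\xi$. Complete $W'$ to $W-W^\circ$ by drawing the first block from its conditional law given $W'$. Then $W$ and $Z$ have the required laws. Integrating over $\xi$,
$$\|R\zeta-(W'-\mathcal O'(J(\xi)))\phi'\|_{L^4}\lesssim\beta+\mathcal E. \tag{24}$$

*Step 5: Replacing $J(\xi)$ by $J'$.* By Bessel's inequality, $J(\xi)$ is $LK/\varepsilon$-Lipschitz for the Frobenius norm. Lemma 12 gives
$$\|\mathcal O'(J(\xi)-\mathbb EJ(\xi))\phi'\|_{L^4}\lesssim\mathcal E.$$
Next let $\Delta=\mathbb EJ(\xi)-J'$, so that $\|\Delta\|_{\rm op}\le2L$. The matrix $\Delta R=\mathbb E[\phi'\zeta^{\mathsf T}]-J'R$ is a submatrix of $\mathbb E[\phi\omega^{\mathsf T}]-J\widetilde P$. Hence $\|\Delta R\|\lesssim\beta$ by (21). Lemma 13 and (23) give $\|\mathcal O'(\Delta)\phi'\|_{L^4}\lesssim\beta+\mathcal E$. Thus (24) also holds with $J'$ in place of $J(\xi)$.

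Adding this estimate to (22) and using (17), we obtain
$$\|\widetilde Z-(W-\mathcal O(J))f(\widetilde Z)\|_{L^4}\lesssim\beta+\mathcal E.$$
By (21), Hölder's inequality, and the moment bounds on $\|W\|_{\rm op}$, replacing $\widetilde Z$ by $Z$ costs $O(\beta)$. ∎

### D. Proof of Proposition 6

Let $R=\Sigma^{1/2}$, and let $R_c$ be obtained by clipping its eigenvalues to $[\varepsilon,K]$. Then $\|R-R_c\|=\rho$. For a standard Gaussian vector $\omega$, put $Z=R\omega$, $Z_c=R_c\omega$, and $J_c=\mathbb E\nabla f(Z_c)$. By (P2) and (14),
$$\beta_c:=\mathcal B\Big(R_c^2,\ \mathcal C\big(\mathbb E[f(Z_c)f(Z_c)^{\mathsf T}]\big)\Big)\lesssim\mathcal M+\rho.$$
Proposition 14 couples $W$ with $Z_c$, and hence with $\omega$ and $Z$.

The matrices $JR$ and $\mathbb E[f(Z)\omega^{\mathsf T}]$ agree on the range of $R$ by (7), and both vanish on its kernel. They are therefore equal. Also, $J_cR_c=\mathbb E[f(Z_c)\omega^{\mathsf T}]$. Bessel's inequality gives $\|(J_c-J)R_c\|\le2L\rho$, and Lemma 13 gives
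$$\|\mathcal O(J_c-J)f(Z_c)\|_{L^4}\lesssim\rho+\beta_c+\mathcal E.$$
In the conclusion of Proposition 14, replace $J_c$ by $J$, then $Z_c$ by $Z$, and then $\mathcal O(J)$ by $B$. We find that the residual $r=Z-(W-B)f(Z)$ satisfies
$$\|r\|_{L^4}\lesssim\mathcal M+\rho+\mathcal E.$$

Let $x$ solve (4) with the same $W$, so that $x-Z=(W-B)(f(x)-f(Z))-r$. Let $a_t$ be the norm of the first $t$ blocks of $x-Z$. Causality gives $a_t\le L\|W-B\|_{\rm op}\,a_{t-1}+\|r\|$, with $a_0=0$. Hence
$$\|x-Z\|\le T\big(1+L\|W-B\|_{\rm op}\big)^{T-1}\|r\|.$$
The Cauchy–Schwarz inequality and the moment bounds on $\|W\|_{\rm op}$ complete the proof. ∎

## Appendix B. OTFS Matrices: Derivations

### A. Proof of Theorem 9

*Step 1: Reduction to (4).* Condition on $(\theta,w)$. Put $e^t=x^t-x_0$, $p^t=z^t-w$, $u^t=r^t-x_0$, and $z^{-1}=0$. Then (2) reads
$$p^t=-Ae^t+b_tz^{t-1},\qquad u^t=A^{\mathsf H}z^t+e^t,$$
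with inputs
$$e^0=-x_0,\qquad z^t=w+p^t,\qquad e^{t+1}=\eta^t(x_0+u^t)-x_0.$$
Identify $\mathbb C$ with $\mathbb R^2$. This is (4) for the vector $(p^0,u^0,\dots,p^{t_*},u^{t_*})$. The matrices $W_t$ alternate between $-A$ and $A^{\mathsf H}$. The nonzero blocks of $B$ are $-b_tI$ and $-I$, and $|b_t|\le L^2$.

Let $q$ be the standard real Gaussian vector that generates the preambles. The real representation of $A$ has squared Frobenius norm $2S\sum_\gamma\|s_\gamma\|^2=S\|q\|^2/n$. Hence $v^2\lesssim1/G$. Also, $\mathbb EA^{\mathsf H}A=I$ and $\mathbb EAA^{\mathsf H}=\delta^{-1}I$. By (5) and (B1), Assumption 2 holds with a larger constant. Moreover, $d\lesssim N$.

Changing the signs of one group and using (B4) gives $\|\eta^t_\gamma(r)\|\le L\|r_\gamma\|$. Condition (B2) gives $\|\bar x\|^2\lesssim N$. By induction on $t$,
$$\tau_t^2\lesssim1,\qquad\mathbb E\|\bar e^{\,t}_\gamma\|^2\lesssim\|\bar x_\gamma\|^2+S,\qquad\|f(0)\|^2\lesssim N+\|w\|^2. \tag{25}$$

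Let $\Sigma$ be the real covariance of $Z=(Z_\sigma^t,Z_\tau^t)_{t\le t_*}$. From now on, $e^t$ and $z^t$ denote the inputs evaluated at $Z$, taken independent of $A$. Write $\Theta=\operatorname{diag}(\theta)$. By (B4), the family $(e^t)$ has the law of $(\Theta\bar e^{\,t})$.

*Step 2: The effect of the signs.* Let $M\in\mathbb C^{N\times N}$ be deterministic, with diagonal blocks $M_\gamma\in\mathbb C^{S\times S}$. Then
$$\mathbb E_A[A\Theta M\Theta A^{\mathsf H}]=\frac{\operatorname{tr}M}{n}I+Y(M),\qquad Y(M)=\frac1n\sum_\gamma\sum_{a\ne b}\theta_{\gamma a}\theta_{\gamma b}(M_\gamma)_{ab}U_aU_b^{\mathsf H}.$$
The products $\theta_{\gamma a}\theta_{\gamma b}$ with $a<b$ are orthonormal. Therefore, for every fixed $z$,
$$\mathbb E_\theta\|Y(M)z\|^2\le\frac{2\|z\|^2}{n^2}\sum_\gamma\|M_\gamma\|^2,\qquad\mathbb E_\theta\|Y(M)\|^2\le\frac2n\sum_\gamma\|M_\gamma\|^2. \tag{26}$$

*Step 3: The covariance mismatch.* The matrix $\Gamma=\mathcal C(\mathbb E[f(Z)f(Z)^{\mathsf T}])$ is the real covariance of $(-Ae^t,A^{\mathsf H}z^t)_t$ given $(\theta,w)$. The Frobenius norm of $\Gamma-\Sigma$ is controlled by the differences of the complex covariances and pseudo-covariances. Since $\mathbb E[s_\gamma s_\gamma^{\mathsf T}]=0$, only three kinds of block are nonzero.

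First, $\mathbb E[(Ae^t)(Ae^s)^{\mathsf H}]=\sigma_{ts}I+Y(M)$ with $M=\mathbb E[\bar e^{\,t}(\bar e^{\,s})^{\mathsf H}]$. By (25), $\|M_\gamma\|\lesssim\|\bar x_\gamma\|^2+S$. Hence (26) and (B2) give $\mathbb E_\theta\|Y(M)\|^2\lesssim GS^2/n\lesssim S$.

Second, $\mathbb E[(A^{\mathsf H}z^t)(A^{\mathsf H}z^s)^{\mathsf H}]$ is block diagonal. Each of its $G$ blocks has entries
$$\sigma_{ts}\mathbf 1\{a=b\}+n^{-1}w^{\mathsf H}U_bU_a^{\mathsf H}w.$$
The last term has mean $\sigma_w^2\mathbf 1\{a=b\}$ and variance $\sigma_w^4/n$. The expected squared distance from $\tau_{ts}I$ is thus $GS^2\sigma_w^4/n\lesssim S$.

Third, $e^t$ and $z^s$ are conditionally independent. Column $(\gamma,a)$ of $\mathbb E[(Ae^t)(A^{\mathsf H}z^s)^{\mathsf T}]$ therefore equals
$$n^{-1}H_\gamma U_a^{\mathsf H}w,\qquad H_\gamma=\sum_b(\mathbb Ee^t_{\gamma b})\,U_b.$$
Trace orthogonality gives $\|H_\gamma\|^2=n\|\mathbb Ee^t_\gamma\|^2$. Averaged over $w$, the squared norm of this block is $\sigma_w^2S\|\mathbb Ee^t\|^2/n\lesssim S$.

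Altogether, $\mathbb E_{\theta,w}\|\Gamma-\Sigma\|^2\lesssim S=N/G$. To convert this to a Bures bound, we use
$$\mathcal B(\Sigma,\Gamma)^2\le\|\Sigma^{1/2}-\Gamma^{1/2}\|^2\le\min\Big\{\sqrt d\,\|\Sigma-\Gamma\|,\ \frac{\|\Sigma-\Gamma\|^2}{\lambda_{\min}(\Sigma)}\Big\}. \tag{27}$$
To verify the last inequality, let $a_i$ and $b_j$ be the eigenvalues of $\Sigma$ and $\Gamma$. Let $c_{ij}$ be the squared inner products of their eigenvectors, so that $\sum c_{ij}=d$. The middle term is $\sum c_{ij}(\sqrt{a_i}-\sqrt{b_j})^2$, and $\|\Sigma-\Gamma\|^2=\sum c_{ij}(a_i-b_j)^2$. Now use $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$ and the Cauchy–Schwarz inequality.

*Step 4: The Onsager mismatch.* Let $J$ have the block $I$ from $p^t$ to $z^t$, the block $\mathbb E\nabla\eta^t(x_0+Z_\tau^t)$ from $u^t$ to $e^{t+1}$, and zeros elsewhere. Since $\tau_t>0$, Stein's lemma shows that $J$ satisfies (7).

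Blocks of the first kind give $-\mathbb EA^{\mathsf H}A=-I$, which matches $B$ exactly. A block of the second kind is a real-linear map $u\mapsto\Theta J_1\Theta u+\Theta J_2\Theta\bar u$. Here $J_1$ is the expected Wirtinger Jacobian of $\eta^t$ at $\bar x+Z_\tau^t$, and $\|J_1\|_{\rm op}\le L$. The conjugate-linear part contributes nothing, because $\mathbb E[AMA^{\mathsf T}]=0$ for every $M$. The corresponding block of $\mathcal O(J)$ is therefore $-b_{t+1}I-Y(J_1)$.

By (26), the mean square of $Y(J_1)z^t$ is at most $2L^2N\,\mathbb E\|z^t\|^2/n^2\lesssim1$. Given $(\theta,w)$, this vector is Gaussian. Its conditional $L^4$ norm is thus at most a universal multiple of its conditional $L^2$ norm.

*Step 5: Conclusion.* Steps 3 and 4 give $\mathbb E_{\theta,w}\mathcal M^2\lesssim N/\sqrt G$. Apply Proposition 6 conditionally, with $\varepsilon=G^{-1/4}$ and a constant $K\ge1$ such that $\Sigma\preceq K^2I$. Then $\rho^2+\mathbb E_{\theta,w}\mathcal E^2\lesssim N/\sqrt G$. Choosing the couplings measurably and integrating gives (12). The Gaussian family is independent of $(\theta,w)$ because $\Sigma$ does not depend on them.

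If $(\sigma_{ts})\succeq L^{-1}I$, then $\Sigma\succeq(2L)^{-1}I$. Take $\varepsilon=(2L)^{-1/2}$ and use the second bound in (27). All squared error terms then have mean $O(N/G)$. ∎

### B. Proof of Corollary 10

Let $\eta$ be the SGL denoiser with thresholds $(\alpha_{\rm e},\alpha_{\rm g})$. Multiplying both thresholds by $\tau$ gives the denoiser $\tau\eta(r/\tau)$. Its value changes by at most $2\|r\|\,|\tau-\hat\tau|/\tau$ when $\tau$ is replaced by $\hat\tau$.

Direct differentiation [1, Sec. IV] gives $\langle\eta'(r)\rangle=G^{-1}\sum_\gamma\psi(r_\gamma)$, where, for $r\in\mathbb C^S$,
$$\psi(r)=\frac{\alpha_{\rm g}}{2S\nu(r)}\mathbf 1\{\nu(r)>\alpha_{\rm g}\}+\Big(1-\frac{\alpha_{\rm g}}{\nu(r)}\Big)_+\frac1S\sum_a\chi(r_a).$$
Here $\nu(r)^2=\sum_a(|r_a|-\alpha_{\rm e})_+^2$ and $\chi(r_a)=\big(1-\frac{\alpha_{\rm e}}{2|r_a|}\big)\mathbf 1\{|r_a|>\alpha_{\rm e}\}$. Note that $0\le\psi\le1$.

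*Step 1: Consistency of the Onsager term.* Let $r^*=(x_0+Z_\tau^t)/\tau_t$. We claim that
$$\|\hat r-r^*\|=o_P(\sqrt N)\quad\Longrightarrow\quad\langle\eta'(\hat r)\rangle-\mathbb E\langle\eta'(r^*)\rangle=o_P(1). \tag{28}$$
The variables $\psi(r^*_\gamma)$ are independent and bounded, and $G\to\infty$. It therefore suffices to show that $\psi(\hat r_\gamma)-\psi(r^*_\gamma)=o_P(1)$ for a uniformly random group $\gamma$. For such a group, $\|\hat r_\gamma-r^*_\gamma\|=o_P(\sqrt S)$. Passing to subsequences, we may assume that $S$ is constant or that $S\to\infty$.

If $S$ is constant, then $\psi$ is a fixed function that is continuous almost everywhere. The vector $r^*_\gamma$ is tight and has a uniformly bounded density. The claim follows.

If $S\to\infty$, the first term of $\psi$ is $O(1/S)$. The averages of $\chi$ are handled by the preceding argument, applied to a uniformly random coordinate. Each coordinate of $r^*$ independently exceeds $\alpha_{\rm e}+1$ in modulus with probability bounded below. Hence $\nu(r^*_\gamma)\ge c\sqrt S$ with probability tending to one, for some $c>0$. Since $\nu$ is $1$-Lipschitz, $\nu(\hat r_\gamma)/\nu(r^*_\gamma)\to1$ in probability. The factor $(1-\alpha_{\rm g}/\nu)_+$ is $1$-Lipschitz in $\log\nu$, and (28) follows.

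*Step 2: Comparison of the two algorithms.* Mark the data-driven iterates by hats. Let $(x^t,z^t)$ be the iterates of Theorem 9 for $\eta^t(r)=\tau_t\eta(r/\tau_t)$, under the coupling of that theorem. Suppose that
$$\|\hat x^t-x^t\|+\|\hat z^t-z^t\|=o_P(\sqrt N),$$
which is true at $t=0$. By (12), $\hat\tau_t=\|\hat z^t\|/\sqrt n$ satisfies $\hat\tau_t-\tau_t=o_P(1)$. Since $\|A\|_{\rm op}=O_P(1)$ and $\tau_t\ge\sigma_w$, we get $\|\hat r^t/\hat\tau_t-r^*\|=o_P(\sqrt N)$.

It follows that $\|\hat x^{t+1}-x^{t+1}\|=o_P(\sqrt N)$ and, by (28), that $\hat b_{t+1}-b_{t+1}=o_P(1)$. Hence $\|\hat z^{t+1}-z^{t+1}\|=o_P(\sqrt N)$, which closes the induction.

Finally, (12) shows that $x^{t+1}$ is within $o_P(\sqrt N)$ of $\eta^t(x_0+Z_\tau^t)$. Given $\theta$, the distance from this vector to $x_0$ is a $1$-Lipschitz function of $Z_\tau^t$, with second moment $n(\tau_{t+1}^2-\sigma_w^2)$. Gaussian concentration gives the corollary for $t\ge1$. For $t=0$ it holds by (11). ∎
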